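\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\id}{\mathbf 1}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title{Sharp adaptive estimation of a component density in a two-class mixture model under minimal identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform density is mixed, in unknown proportion $\theta$, with a density $f$ of unknown smoothness, and the value of $f$ at a point is to be estimated. We first prove an oracle inequality for a kernel procedure, with leading constant one, which is optimal. We then find the exact asymptotic adaptive risk over H\"older classes of non-integer order under three identifiability conditions, the weakest being $\min f=0$. The results are uniform in $\theta$ as long as $n(1-\theta)^2\to\infty$. Under the weakest condition, the uncertainties on the mixture density and on $\theta$ interact in the exact constant, and the logarithmic factor in the rate cannot be avoided even when the smoothness is known.
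\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random variables with common density
\begin{equation}\label{model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
Neither the proportion $\theta\in[0,1)$ nor the density $f$ is known. Our aim is to estimate $f(x_0)$ without knowing the smoothness of $f$. For an estimator $T$, we write
\[
\Risk(T;\theta,f)=\big(\E_{\theta,f}[(T-f(x_0))^2]\big)^{1/2},\qquad\text{and we set}\qquad N=n(1-\theta)^2 .
\]

In multiple testing, the $X_i$ are $p$-values, $\theta$ is the proportion of true null hypotheses and $f$ is the density under the alternative. Values of $\theta$ close to $1$ are then of particular interest. Some restriction is needed to identify $(\theta,f)$, and we consider three nested classes of continuous densities:
\[
\F_1=\{f: f=0\text{ on }[1-\delta,1]\},\qquad \F_2=\{f:f(1)=0\},\qquad \F_3=\{f:\min f=0\},
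\]
where $\delta\in(0,1)$ is fixed. The last class expresses the purity condition of Genovese and Wasserman \cite{GW}. Every continuous non-uniform density $g$ has exactly one representation \eqref{model} with $f\in\F_3$. Hence no continuous density can be added to $\F_3$ without losing identifiability.

Weighted kernel estimators of $f$ were studied by Robin \textit{et al.} \cite{Robin}, and by Nguyen and Matias \cite{NM}, who obtained the rate $n^{-\beta/(2\beta+1)}$ for a known smoothness $\beta$. Much of the remaining literature deals with $\theta$ or with the distribution function of the alternative; see \cite{Storey,Neuvial,PS} and, recently, \cite{GR}. Liu and Gao \cite{LG} give pointwise rates when the contaminating density is unknown. The closest work to ours is that of Chagny, Channarond, Hoang and Roche \cite{CCHR}. Their Theorem 1 bounds $\Risk^2$ by a multiple of
\begin{equation}\label{eq:old}
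\min_h\Big\{\|K_h\star f-f\|^2_{\infty,\mathcal V}+\frac{\log n}{\delta^2(\inf_{\mathcal V}g)^2nh}\Big\}
+\frac{\sup_{\theta\in[\delta,1-\delta]}\E(\tilde\theta-\theta)^2}{\delta^6}
+\frac{\E\|\tilde g-g\|^2_{\infty,\mathcal V}}{\delta^2(\inf_{\mathcal V}g)^2}+\frac1{n^2},
\end{equation}
where $\mathcal V$ is a neighbourhood of $x_0$, and $\tilde\theta$ and $\tilde g$ are computed from a second sample. Their Corollary 1 deduces the adaptive rate $(\log n/n)^{\beta/(2\beta+1)}$ for $f\in\F_1$ and $\theta\in[\delta,1-\delta]$. To our knowledge, this is the best adaptive pointwise result for model \eqref{model}.

We improve on it in two stages. Theorem \ref{th:oracle} is an oracle inequality with leading constant one. It uses a single sample, holds for every $\theta$, and contains neither a preliminary estimator of $g$ nor a lower bound on $g$. Our main results, Theorems \ref{th:upper} and \ref{th:lower}, then show that the best adaptive risk for a non-integer smoothness $\beta$ and a H\"older radius $L$ is, on $\F_k$,
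\[
\big(\Psi_k(\beta,\theta,f(x_0))+o(1)\big)\,L^{\frac1{2\beta+1}}\Big(\frac{2\log N}{N}\Big)^{\frac{\beta}{2\beta+1}},\qquad k=1,2,3,
\]
with the constants $\Psi_k$ given in \eqref{eq:Psi}. The proportion may tend to $1$ at any speed such that $N\to\infty$. On $\F_2$ and $\F_3$, the effect of not knowing $\theta$ is of the same order as the main term, so it cannot be treated as a remainder.

Several ideas come from models with direct observations. The logarithmic cost of pointwise adaptation, and the change of measure that proves it, are due to Lepski \cite{L90} and Brown and Low \cite{BL}. Exact adaptive constants for linear functionals were found in white noise by Lepski and Spokoiny \cite{LS} (H\"older classes with $\beta\le2$) and by Klemel\"a and Tsybakov \cite{KT}, and for densities in Sobolev classes by Butucea \cite{But}. Lepski \cite{L93} studied the exact risk for the maximum of a signal. The link with optimal recovery is that of Donoho \cite{Don}, and the comparison of classes two at a time is central in Cai and Low \cite{CL}. These results do not cover our target, which on $\F_3$ is the nonlinear and nondifferentiable functional $(g(x_0)-\min g)/(1-\min g)$, with a denominator that may tend to zero.

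Section \ref{sec:kernel} presents the kernel estimator and its oracle inequality. Section \ref{sec:sharp} contains the sharp upper and lower bounds. Section \ref{sec:rate} returns to the kernel estimator and shows that its leading constant is optimal. All proofs are gathered in Section \ref{sec:proofs}.

\section{Kernel estimation of the target density}\label{sec:kernel}

\subsection{Construction of the estimator}

Let $x_0\in[0,1]$ and $K_h=K(\cdot/h)/h$. Two assumptions are used in this section.
\begin{itemize}
\item[\bf(A1)] $K$ is bounded, $\int K=1$, and $K$ vanishes outside a compact interval $S$ containing $0$. The number $h_0\ge e/n$ is such that $x_0-h_0S\subset[0,1]$.
\item[\bf(A2)] $f$ is bounded on $x_0-h_0S$, and $f(x_0)\le M$ for a known $M\ge1$.
\end{itemize}
Let $\Hn=\{h_1>\dots>h_{j_n}\}$ consist of the bandwidths $h_j=h_0e^{-\sqrt j}$, $j\ge1$, that are at least $1/n$. For $h\in\Hn$, set
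\[
\hat g_h=\frac1n\sum_{i=1}^nK_h(x_0-X_i),\qquad \hat v_h=\frac1n\sum_{i=1}^n\big(K_h(x_0-X_i)-\hat g_h\big)^2,
\]
\[
t_h=\log\frac{h_0}h+3\log\Big(1+\log^2\frac{h_0}h\Big),\qquad
w_h=\sqrt{\frac{2\hat v_ht_h}{n}}+\frac{6\|K\|_\infty t_h}{nh}.
\]
Start from $\hat g_{h_1}$ and project it successively on the intervals $[\hat g_h-w_h,\hat g_h+w_h]$, for $h=h_2,\dots,h_{j_n}$. Call $\hat g$ the result. This is a variant of the rules of \cite{L90,GN}, with thresholds of the size used in \cite{LS}.

Let $\tilde\theta$ be any estimator with values in $[0,1]$, possibly computed from the same sample. We define
\[
\hat f=\proj_{[0,M]}\Big(\frac{\hat g-\tilde\theta}{1-\tilde\theta}\Big)\quad\text{if }\tilde\theta<1,\qquad \hat f=0\quad\text{if }\tilde\theta=1 .
\]

\subsection{Oracle inequality}

Write $G_h=\sup_{x_0-hS}g$ and $B(h)=\max_{h'\in\Hn,\,h'\le h}|K_{h'}\star f(x_0)-f(x_0)|$.

\begin{theorem}\label{th:oracle}
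Under {\bf(A1)} and {\bf(A2)}, for every $\theta\in[0,1)$,
\begin{multline}\label{eq:oracle}
\Risk(\hat f;\theta,f)\le\min_{h\in\Hn}\Big\{B(h)+\big(1+\sqrt{2t_h}\big)\|K\|_2\sqrt{\frac{G_h}{Nh}}+\frac{6\|K\|_\infty t_h}{(1-\theta)nh}\Big\}\\
+C_K\sqrt{\frac{1+G_{h_0}}{Nh_0}}+\frac{M}{1-\theta}\big(\E(\tilde\theta-\theta)^2\big)^{1/2},
\end{multline}
where $C_K$ depends on $K$ only.
\end{theorem}

Compared with \eqref{eq:old}, the factor $\log n$ has become $t_h\approx\log(h_0/h)$. This is what produces $\log N$ when $\theta$ is close to $1$. The bias term involves all smaller bandwidths but only the point $x_0$, whereas that of \eqref{eq:old} involves one bandwidth and a neighbourhood. Both are $O(h^\beta)$ on H\"older classes. The bound $M$ takes the place of the quantities $\|g\|_{\infty,\mathcal V}$ and $\delta$ that enter the procedure of \cite{CCHR}.

\section{Sharp adaptive pointwise estimation}\label{sec:sharp}

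\subsection{Assumptions and constants}

From now on $x_0\in(0,1)$. For a function $\phi$ on an interval and $m=\lceil\beta\rceil-1$, let
\[
[\phi]_\beta=\sup_{t\ne t'}\frac{|\phi^{(m)}(t)-\phi^{(m)}(t')|}{|t-t'|^{\beta-m}},
\]
and let $\Sigma(\beta,L)$ be the set of functions on $[0,1]$ with $[\phi]_\beta\le L$. Primes never denote derivatives in this paper.

Fix an integer $\ell\ge0$, numbers $0<\beta_*<\beta^*=\ell+1$ and $0<L_*\le L^*$, and a sequence $\underline N_n\ge2$ tending to infinity as slowly as desired. Let $\Omega_{k,n}$ be the set of quadruples $\omega=(\theta,f,\beta,L)$ that satisfy:
\begin{itemize}
\item[\bf(A3)] $f\in\F_k\cap\Sigma(\beta,L)$, with $\beta\in[\beta_*,\beta^*]$ and $L\in[L_*,L^*]$.
\item[\bf(A4)] $\theta\in[0,1)$ and $N=n(1-\theta)^2\ge\underline N_n$.
\end{itemize}
With $\omega$ we associate the exponents
\[
s=\frac{\beta}{2\beta+1},\qquad \mu=\frac1{2\beta+1},\qquad \lambda=\frac1{2\beta+1}-\frac1{2\beta^*+1},
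\]
and we write $s^*$ for the value of $s$ at $\beta^*$, so that $\lambda=2s^*-2s$. The rate $r$ and the scale $h$ are
\begin{equation}\label{eq:rh}
r=L^\mu\Big(\frac{2\log N}N\Big)^s,\qquad h=\Big(\frac{2\log N}{L^2N}\Big)^\mu;\qquad\text{they satisfy}\quad r=Lh^\beta,\quad Nr^2h=2\log N .
\end{equation}
For $J=\R$ or $J=\R_+=[0,\infty)$, the optimal recovery constant is
\[
c_\beta(J)=\sup\{\phi(0):\ \phi:J\to\R,\ [\phi]_\beta\le1,\ \|\phi\|_2\le1\}.
\]
For $\beta\le1$ the extremal function has the form $(c-|t|^\beta)_+$. This gives $c_\beta(\R)=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^s$ and $c_\beta(\R_+)=2^sc_\beta(\R)$.

For $y\ge0$, which stands for $f(x_0)$, and $\theta\in[0,1]$, put
\[
a=c_\beta(\R)\big(\theta+(1-\theta)y\big)^s,\qquad b=c_\beta(\R)|1-y|\theta^s,\qquad b_+=c_\beta(\R_+)|1-y|\theta^s .
\]
The constants $\Psi_k=\Psi_k(\beta,\theta,y)$ are defined by the following maxima over $u,v\ge0$:
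\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi_1=a\lambda^s,\qquad \Psi_2=\max_{u+v\le\lambda}(au^s+b_+v^s),\\
\Psi_3=\max(\Psi_2,\Psi_{\rm int}),\qquad \Psi_{\rm int}=\max_{u\le\lambda,\ u+v\le\lambda+\mu}(au^s+bv^s).
\end{gathered}
\end{equation}
With $q=1/(1-s)$, they are $\Psi_2=\lambda^s(a^q+b_+^q)^{1/q}$ and
\[
\Psi_{\rm int}=\begin{cases}a\lambda^s+b\mu^s&\text{if }\mu a^q\ge\lambda b^q,\\
(\lambda+\mu)^s(a^q+b^q)^{1/q}&\text{otherwise.}\end{cases}
\]

These formulas can be read as follows. The value $f(x_0)$ is changed by a bump of $g$ at $x_0$, and also by a dip that lowers $\min g$. Their Kullback--Leibler costs are $u\log N$ and $v\log N$. An adaptive estimator cannot react to a total cost below $\lambda\log N$. On $\F_3$, the dip can moreover be hidden among about $N^\mu$ positions, which grants it an extra allowance $\mu\log N$ that the bump cannot use.

\subsection{Construction of the estimator}

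Each candidate $\omega$ proposes an interval centred at its own value $f(x_0)$, and this interval widens when $\omega$ fits the data badly. We shall prove that all the intervals have a common point, whatever the data.

For $j\ge1$, let $\mathcal I_j$ be the partition of $[0,1]$ into $(\ell+1)2^j$ cells of equal length, grouped into $2^j$ blocks of $\ell+1$ consecutive cells. Let $\Pi_j\phi$ be the function that is a polynomial of degree at most $\ell$ on each block and has the same integral as $\phi$ on each cell. For $f\in\F_3$, choose a zero $z_0(f)$ of $f$ and, for $i\ge1$, a point $z_i(f)$ at which $\Pi_if\le\inf\Pi_if+2^{-i\beta^*}$. Set
\[
\mathcal A_j(f)=\{0,1,x_0,z_0(f),z_1(f),\dots,z_j(f)\}.
\]

For $z\in[0,1]$, let $\mathcal S_j(z)$ be the set of cells of $\mathcal I_j$ whose rank differs by at most $\sqrt j$ from that of the cell containing $x_0$ or from that of the cell containing $z$. With $\hat p_I=n^{-1}\#\{i:X_i\in I\}$, $p_I=\int_Ig$ and $0/0=0$, define
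\[
\chi_j(z,\omega)=\frac n2\sum_{I\in\mathcal S_j(z)}\frac{(\hat p_I-p_I)^2}{\hat p_I\vee p_I},\qquad
E_j(z,\omega)=\exp\Big(\frac j{j+1}\chi_j(z,\omega)\Big).
\]
The lack of fit of $\omega$ is measured by
\[
W(\omega)=\sum_{j=1}^n\pi_j\Big(\int_0^1E_j(z,\omega)\,dz+\sum_{z\in\mathcal A_j(f)}E_j(z,\omega)\Big),\qquad
\pi_j=\frac{(j+1)^{-4\sqrt j-2}}{j(j+1)(j+5)} .
\]
As in multiscale testing \cite{DS}, a location pays a penalty that depends on the scale. The few points of $\mathcal A_j(f)$ are exempt from it.

Given $\epsilon\in(0,1/2)$ and a constant $A>0$, let
\[
\rho(\omega)=r\Big\{\Psi_k(\beta,\theta,f(x_0))+A\,\id_{\{\dist(\beta,\mathbb Z)<\epsilon\}}+\epsilon+\epsilon\sqrt{W(\omega)}\Big\}.
\]
The estimator is
\begin{equation}\label{eq:fstar}
f^*_k=\sup_{\omega\in\Omega_{k,n}}\{f(x_0)-\rho(\omega)\}.
\end{equation}
It depends on the data only through finitely many counts, so it is measurable.

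\subsection{Upper and lower bounds for the risk}

\begin{theorem}\label{th:upper}
There is a constant $A$, depending only on $\ell,\beta_*,L_*,L^*$, with the following property. For $k\in\{1,2,3\}$ and $\epsilon\in(0,1/2)$, there is $n_0$ such that, for all $n\ge n_0$ and all $(\theta,f,\beta,L)$ satisfying {\bf(A3)} and {\bf(A4)},
\[
\Risk(f_k^*;\theta,f)\le\Big\{\Psi_k(\beta,\theta,f(x_0))+2\epsilon+A\,\id_{\{\dist(\beta,\mathbb Z)<\epsilon\}}\Big\}\,
L^{\frac1{2\beta+1}}\Big(\frac{2\log N}N\Big)^{\frac\beta{2\beta+1}}.
\]
\end{theorem}

Letting $\epsilon=\epsilon_n$ tend to zero slowly enough gives a single estimator whose risk is $O(r)$ on all of $\Omega_{k,n}$. Its risk is at most $(\Psi_k+o(1))r$, uniformly when $\beta$ stays in a compact set of non-integers.

The matching lower bound is local. Fix $f_0\in\F_1\cap\Sigma(\beta^*,L^*)$ with $y=f_0(x_0)>0$, together with $\beta\in(0,\beta^*]$ and $L>[f_0]_\beta$. Let $\theta_n\to\theta\in(0,1]$ be such that $N=n(1-\theta_n)^2\to\infty$, and define $r$ by \eqref{eq:rh}. A sequence $(\theta_n',f_n)$ is called \emph{$k$-close} if
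\[
f_n\in\F_k\cap\Sigma(\beta,L),\qquad\|f_n-f_0\|_\infty\to0,\qquad\frac{1-\theta_n'}{1-\theta_n}\to1 .
\]

\begin{theorem}\label{th:lower}
Let $(T_n)$ be any sequence of estimators.
\begin{itemize}
\item[(i)] Suppose that $\beta$ is not an integer and that
\begin{equation}\label{eq:adaptive}
\Risk(T_n;\theta_n,f_0)\le N^{-s^*+o(1)}.
\end{equation}
Then, for each $k\in\{1,2,3\}$, there is a $k$-close sequence such that
\[
\liminf_{n\to\infty}r^{-1}\Risk(T_n;\theta_n',f_n)\ge\Psi_k(\beta,\theta,y).
\]
\item[(ii)] Suppose only that $y\ne1$. Then there is a $3$-close sequence such that $\liminf r^{-1}\Risk(T_n;\theta_n',f_n)\ge c$, where $c>0$ does not depend on $(T_n)$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:adaptive} holds for every estimator that attains the usual rate on the smoothest class up to logarithmic factors. In particular, it holds for $f_k^*$ under {\bf(A4)}. Hence $\Psi_k$ is the exact adaptive constant. When $a,b,\lambda>0$, the constant $\Psi_{\rm int}$ is strictly smaller than $a\lambda^s+b(\lambda+\mu)^s$, the sum of the separate worst cases for the bump and the dip. This is why $W$ examines both locations jointly.

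Part (ii) shows that on $\F_3$ the rate $(\log N/N)^s$ is minimax even for known $\beta$. Adaptation then costs nothing in the rate, in contrast with $\F_1$.

Two limitations should be noted. At integer $\beta$ we obtain the rate but not the constant. Also, \eqref{eq:fstar} is an infinite-dimensional optimisation, and we make no claim that it can be computed efficiently.

\section{Convergence rate and optimality of the kernel estimator}\label{sec:rate}

On $\F_1$ we may use the estimator of Storey \cite{Storey}, $\tilde\theta=\min\{1,\#\{i:X_i>1-\delta\}/(n\delta)\}$. It satisfies $\E(\tilde\theta-\theta)^2\le1/(n\delta)$, so the last term of \eqref{eq:oracle} is at most $M/\sqrt{N\delta}$.

\begin{corollary}\label{cor}
Assume {\bf(A1)} and {\bf(A2)}, and let $\tilde\theta$ be as above.
\begin{itemize}
\item[(i)] If $\int t^iK(t)\,dt=0$ for $1\le i\le\ell$, then for all $\beta\in(0,\ell+1]$, $f\in\F_1\cap\Sigma(\beta,L)$ and $\theta$ with $N\ge2$,
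\[
\Risk(\hat f;\theta,f)\le C\Big(\frac{\log N}N\Big)^{\frac\beta{2\beta+1}},
\]
where $C$ depends only on $\beta,L,M,\delta,K,h_0$.
\item[(ii)] The leading constant of \eqref{eq:oracle} is optimal. There are $K$, $M$ and $h_0=h_0(n)$ for which no estimator satisfies \eqref{eq:oracle} on $\F_1$, for all $\theta$ and all large $n$, with a fixed factor smaller than $1$ in front of the minimum. This remains true if the last two terms are multiplied by any constant.
\end{itemize}
\end{corollary}

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Theorem \ref{th:oracle}}

Put $\xi_h=\hat g_h-\E\hat g_h$. By {\bf(A1)}, $\E\hat g_h-g(x_0)=(1-\theta)(K_h\star f(x_0)-f(x_0))$. For a closed interval $I$ and reals $t,x$, we have
\[
|\proj_I(t)-x|\le\max\{|t-x|,\dist(x,I)\}.
\]
Fix $h\in\Hn$. The value obtained at step $h$ is within $w_h$ of $\hat g_h$. Applying the last display to all later projections, with $x=g(x_0)$, gives
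\begin{equation}\label{eq:ghat}
|\hat g-g(x_0)|\le(1-\theta)B(h)+|\xi_h|+w_h+\max_{h'\in\Hn}(|\xi_{h'}|-w_{h'})_+ .
\end{equation}
Both $n\E\xi_h^2$ and $\E\hat v_h$ are at most $\|K\|_2^2G_h/h$. So the $L^2$ norm of the sum of the first three terms is at most $1-\theta$ times the expression in braces in \eqref{eq:oracle}.

For the last term we use Theorem 1 of \cite{AMS}. It states that the mean of $n$ i.i.d.\ variables lying in an interval of length $R$, with empirical variance $\hat v$, is within $\sqrt{2\hat vt/n}+3Rt/n$ of its expectation with probability at least $1-3e^{-t}$. Hence $\Prob(|\xi_h|>w_h)\le3e^{-t_h}$. Since $nh\ge1$, Bernstein's inequality also gives $\Prob(|\xi_h|>\sigma_ht)\le2e^{-t}$ for $t\ge1$, where $\sigma_h^2=C(1+G_{h_0})/(nh)$ and $C$ depends on $K$ only. For $h=h_j$ we have $t_h=\sqrt j+3\log(1+j)$, and thus
\[
\E(|\xi_h|-w_h)_+^2\le\sigma_h^2t_h^2\,\Prob(|\xi_h|>w_h)+\E\big[\xi_h^2\id_{\{|\xi_h|>\sigma_ht_h\}}\big]
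\le C\sigma_h^2t_h^2e^{-t_h}\le\frac{C(1+G_{h_0})}{nh_0\,j^2}.
\]
Summing over $j$ bounds the second moment of the maximum in \eqref{eq:ghat} by $C(1+G_{h_0})/(nh_0)$.

It remains to show that
\begin{equation}\label{eq:ratio}
(1-\theta)|\hat f-f(x_0)|\le|\hat g-g(x_0)|+M|\tilde\theta-\theta|.
\end{equation}
This is clear if $\tilde\theta=1$. Otherwise, write
\[
(1-\theta)(\hat f-f(x_0))=\big\{\tilde\theta+(1-\tilde\theta)\hat f-g(x_0)\big\}+(\hat f-1)(\tilde\theta-\theta).
\]
If $\hat f>f(x_0)$, then $\hat f>0$, so $\tilde\theta+(1-\tilde\theta)\hat f\le\hat g$. If $\hat f<f(x_0)$, then $\hat f<M$, so the reverse inequality holds. As $|\hat f-1|\le M$, both cases give \eqref{eq:ratio}. Minkowski's inequality ends the proof.

\subsection{Proof of Theorem \ref{th:upper}}

We need three lemmas, which are proved in Section \ref{sec:technical}.

\begin{lemma}\label{lem:W}
For $\omega\in\Omega_{k,n}$, we have $\E_{\theta,f}W(\omega)\le1$. Moreover, for any data, any $z\in[0,1]$ and $1\le j\le n$,
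\begin{equation}\label{eq:chi}
\chi_j(z,\omega)\le\Big(1+\frac1j\Big)\Big\{\log W(\omega)+\log\frac1{\pi_j}+\id_{\{z\notin\mathcal A_j(f)\}}\log\big((\ell+1)2^j\big)\Big\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:approx}
The densities satisfying {\bf(A3)} are equicontinuous, and bounded by a constant depending only on $\ell$ and $L^*$. The operator $\Pi_j$ is well defined and linear. With $C$ depending only on $\ell$, and for $\beta\le\beta^*$,
\[
\|\Pi_j\phi\|_\infty\le C\max_{I\in\mathcal I_j}\frac1{|I|}\Big|\int_I\phi\Big|,\qquad\|\Pi_j\phi-\phi\|_\infty\le C[\phi]_\beta2^{-j\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:bump}
Let $J\in\{\R,\R_+\}$.
\begin{itemize}
\item[(a)] $c_\beta(J)$ is bounded over $\beta\in(0,\beta^*]$. If $\phi\in L^2(J)$ and $[\phi]_\beta\le\Lambda$ with $\Lambda>0$, then $|\phi(0)|\le c_\beta(J)\Lambda^\mu\|\phi\|_2^{2s}$.
\item[(b)] Let $\beta\notin\mathbb Z$, $E>0$ and $\eta\in(0,1)$. There is a compactly supported $\phi\in C^\infty(J)$ with
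\[
\int_J\phi=0,\qquad[\phi]_\beta<1,\qquad\|\phi\|_2^2=E,\qquad\max\phi=\phi(0)\ge(1-\eta)c_\beta(J)E^s .
\]
\item[(c)] The map $\beta\mapsto c_\beta(J)$ is lower semicontinuous at every non-integer.
\end{itemize}
\end{lemma}

The core of the proof is the following deterministic statement.

\begin{proposition}\label{prop:pair}
For a suitable $A=A(\ell,\beta_*,L_*,L^*)$ and all $n$ large enough, the following holds. For all data and all $\omega=(\theta,f,\beta,L)$ and $\omega'=(\theta',f',\beta',L')$ in $\Omega_{k,n}$,
\[
|f(x_0)-f'(x_0)|\le\rho(\omega)+\rho(\omega').
\]
\end{proposition}

Let $\omega$ be the true parameter. The definition \eqref{eq:fstar} gives $f_k^*\ge f(x_0)-\rho(\omega)$, and Proposition \ref{prop:pair} gives $f_k^*\le f(x_0)+\rho(\omega)$. Since $\E W(\omega)\le1$, Theorem \ref{th:upper} follows from Minkowski's inequality.

\subsection{Proof of Proposition \ref{prop:pair}}

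Suppose the claim fails. Then, along a sequence $n\to\infty$, there are data and parameters $\omega,\omega'$ such that
\begin{equation}\label{eq:contra}
|y-y'|>\rho(\omega)+\rho(\omega'),\qquad y=f(x_0),\quad y'=f'(x_0).
\end{equation}
The index $n$ is omitted, primes refer to $\omega'$, and all inequalities are meant for large $n$. We pass to subsequences freely. By symmetry, assume $r'\le r$. Set
\[
\alpha=1-\theta,\qquad\alpha'=1-\theta',\qquad\Delta=(g-g')/\alpha .
\]
We shall use the facts $\theta=\min g$ and $\theta'=\min g'$, and the identity
\begin{equation}\label{eq:identity}
y-y'=\Delta(x_0)+(y'-1)(\theta-\theta')/\alpha .
\end{equation}

\paragraph{Step 1: a bound of the right order.}
In this step, $C$ depends only on $\ell,\beta_*,L_*,L^*$, and not on $A$ or $\epsilon$. Let $\bar N=N\vee N'$ and $\bar\alpha=\alpha\vee\alpha'$.

By \eqref{eq:contra} and Lemma \ref{lem:approx}, $\epsilon r\sqrt{W(\omega)}\le C$. Since $r\ge N^{-1/2}/C$, we get $\log W(\omega)\le2\log\bar N$, and the same holds for $\omega'$. Consider a level $i\ge1$ with $2^i\le\bar N/\log\bar N$. By \eqref{eq:chi}, every $I\in\mathcal I_i$ satisfies
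\[
n(\hat p_I-p_I)^2\le C\log\bar N\,(p_I+|\hat p_I-p_I|),
\]
and likewise with $p_I'$. As $p_I,p_I'\le C|I|$ and $\log\bar N/n\le C|I|$, it follows that
\begin{equation}\label{eq:cells}
\max_{I\in\mathcal I_i}\frac{|\hat p_I-p_I|+|\hat p_I-p_I'|}{|I|}\le C\bar\alpha\sqrt{\frac{2^i\log\bar N}{\bar N}} .
\end{equation}
By Lemma \ref{lem:approx}, $\|\Pi_i(g-g')\|_\infty$ obeys the same bound, and therefore
\begin{equation}\label{eq:sup}
\|g-g'\|_\infty\le C\bar\alpha\Big(\sqrt{2^i\log\bar N/\bar N}+L2^{-i\beta}+L'2^{-i\beta'}\Big).
\end{equation}

Take first $2^i\asymp\sqrt{\bar N}$. Then $|\alpha-\alpha'|\le\|g-g'\|_\infty=o(\bar\alpha)$, so $\alpha'\sim\alpha$ and $N'\sim N$. By \eqref{eq:rh},
\begin{equation}\label{eq:hh}
h/h'\sim(r'/r)^2,\qquad\text{and in particular }h\le2h'.
\end{equation}
Take next $2^{-i}\in(h/2,h]$, which is allowed because $1/h\le CN^{1/(2\beta_*+1)}$. Then \eqref{eq:sup} and \eqref{eq:identity} give
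\begin{equation}\label{eq:order}
\|\Delta\|_\infty\le Cr,\qquad|y-y'|\le Cr .
\end{equation}
We choose $A$ equal to this last constant. With \eqref{eq:contra}, this forces
\begin{equation}\label{eq:Wbounds}
\dist(\beta,\mathbb Z)\ge\epsilon,\qquad W(\omega)\le(A/\epsilon)^2,\qquad W(\omega')\le(A/\epsilon)^2(r/r')^2 .
\end{equation}

\paragraph{Step 2: sharp bounds on the local statistics.}
We may assume that $(\beta,\theta,y)\to(\beta_\infty,\theta_\infty,y_\infty)$ and $r'/r\to\kappa\in[0,1]$. Then $\beta_\infty\notin\mathbb Z$ and $(\theta',y')\to(\theta_\infty,y_\infty)$. If $\kappa>0$, comparing $\log r$ with $\log r'$ shows that $\beta'\to\beta_\infty$ too. From now on $s,\mu,\lambda$ are evaluated at $\beta_\infty$, and $\gamma=\theta_\infty+(1-\theta_\infty)y_\infty$ is the limit of $g(x_0)$.

Fix a level $j$ with $2^j\asymp(\log N)^{1/4}/h$. Then
\begin{equation}\label{eq:level}
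j\log2\sim\mu\log N,\qquad2^{-j}/h\to0,\qquad\sqrt j\,2^{-j}/h\to\infty .
\end{equation}
Since $r'\ge N^{-s^*+o(1)}$, we have $(r/r')^2\le N^{\lambda+o(1)}$, and this ratio is bounded if $\kappa>0$. Also $\log(1/\pi_j)=o(j)$. Hence \eqref{eq:chi} and \eqref{eq:Wbounds} give, uniformly in $x\in[0,1]$,
\begin{equation}\label{eq:budget}
\frac{\chi_j(x,\omega)}{\log N}\le\mu\id_{\{x\notin\mathcal A_j(f)\}}+o(1),\qquad
\frac{\chi_j(x,\omega')}{\log N}\le\lambda\id_{\{\kappa=0\}}+\mu\id_{\{x\notin\mathcal A_j(f')\}}+o(1).
\end{equation}

\paragraph{Step 3: localisation of $\theta-\theta'$.}
If $k=1$, apply \eqref{eq:cells} to a fixed cell contained in $[1-\delta,1]$. This gives $|\theta-\theta'|=O(\alpha\sqrt{\log N/N})=o(\alpha r)$.

If $k\in\{2,3\}$, we claim that there is a point $z$, depending on $n$, such that
\begin{equation}\label{eq:z}
|\theta-\theta'|\le\alpha|\Delta(z)|+o(\alpha r),\qquad g(z)\to\theta_\infty,
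\end{equation}
and such that
\begin{equation}\label{eq:anchor}
z\in\mathcal A_j(f),\qquad\text{or else}\qquad\kappa>0\ \text{ and }\ z\in\mathcal A_j(f').
\end{equation}
For $k=2$, take $z=1$. For $k=3$, there are three cases.
\begin{itemize}
\item If $\theta\le\theta'$, take $z=z_0(f)$. Then $0\le\theta'-\theta\le g'(z)-g(z)$.
\item If $\theta>\theta'$ and $\kappa>0$, take $z=z_0(f')$. Then $0<\theta-\theta'\le g(z)-g'(z)$.
\item If $\theta>\theta'$ and $\kappa=0$, take $z=z_i(f)$, where $2^{-i}\in(h'/2,h']$. By \eqref{eq:hh}, $i\le j$. By \eqref{eq:cells} and Lemma \ref{lem:approx},
\[
\|\Pi_ig-g'\|_\infty\le\|\Pi_i(g-g')\|_\infty+\|\Pi_ig'-g'\|_\infty\le C\alpha r'.
\]
Now $z$ minimises $\Pi_ig=\theta+\alpha\Pi_if$ up to $\alpha2^{-i\beta^*}\le C\alpha r'$. Hence $g'(z)\le\theta'+C\alpha r'$. It follows that $0<\theta-\theta'\le g(z)-g'(z)+C\alpha r'$, where $r'=o(r)$.
\end{itemize}
In each case $g(z)\to\theta_\infty$, because $\|g-g'\|_\infty\to0$. This proves the claim.

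We may further assume that one of the following situations holds along the whole sequence:
\begin{itemize}
\item[(S1)] $|z-\bar z|=O(h)$ for a fixed $\bar z\in\{0,1\}$;
\item[(S2)] $|z-x_0|=O(h)$;
\item[(S3)] $\dist(z,\{0,x_0,1\})/h\to\infty$.
\end{itemize}
Only (S1) occurs when $k=2$. In (S1), let $J=\R_+$, with $\sigma=1$ if $\bar z=0$ and $\sigma=-1$ if $\bar z=1$. In (S2) and (S3), let $J=\R$ and $\sigma=1$. When $k=1$, everything that concerns $z$ is to be dropped below.

\paragraph{Step 4: local limits.}
We show that, along a subsequence and locally uniformly,
\[
\Delta(x_0+ht)/r\to\phi_0(t)\quad(t\in\R),\qquad\Delta(z+\sigma ht)/r\to\phi_1(t)\quad(t\in J),
\]
where
\begin{equation}\label{eq:seminorm}
[\phi_0]_{\beta_\infty}\le1+\kappa^{1/\mu},\qquad[\phi_1]_{\beta_\infty}\le1+\kappa^{1/\mu}.
\end{equation}
The two proofs are the same, so we treat $\phi_1$. Up to an additive constant, $\Delta(z+\sigma ht)/r$ equals $F(t)-F'(t)$, where
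\[
F(t)=f(z+\sigma ht)/r,\qquad F'(t)=(\alpha'/\alpha)f'(z+\sigma ht)/r .
\]
These functions are eventually defined on any compact subset of $J$. By \eqref{eq:rh} and \eqref{eq:hh},
\[
[F]_\beta\le1,\qquad[F']_{\beta'}\le\frac{\alpha'}\alpha\,\frac{r'}r\Big(\frac h{h'}\Big)^{\beta'}\longrightarrow\kappa^{1/\mu}.
\]
Subtract from $F$ and $F'$ their Taylor polynomials at $0$, of degrees $\lceil\beta\rceil-1$ and $\lceil\beta'\rceil-1$. Because $\beta_\infty\notin\mathbb Z$, the first degree is eventually $m=\lceil\beta_\infty\rceil-1$, and the $m$-th derivatives of the first remainders are equicontinuous. By the Arzel\`a--Ascoli theorem, these remainders converge to a function $R$ with $[R]_{\beta_\infty}\le1$ and $|R(t)|\le|t|^{\beta_\infty}$.

If $\kappa>0$, the second remainders converge in the same way to a function $R'$ with $[R']_{\beta_\infty}\le\kappa^{1/\mu}$ and $|R'(t)|\le|t|^{\beta_\infty}$. If $\kappa=0$, they are bounded by $[F']_{\beta'}|t|^{\beta'}$, and so converge to $R'=0$.

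What is left of $\Delta(z+\sigma ht)/r$ is a polynomial of degree at most $\ell$, which stays bounded on $[0,1]$ by \eqref{eq:order}. We may assume that it converges to a polynomial $Q$. The limit $\phi_1=R-R'+Q$ is bounded on $J$, again by \eqref{eq:order}. Thus $Q(t)=O(|t|^{\beta_\infty})$ at infinity. Since $\beta_\infty\notin\mathbb Z$, we get $\deg Q\le m$, so $[Q]_{\beta_\infty}=0$. This proves \eqref{eq:seminorm}.

\paragraph{Step 5: $L^2$ norms of the limits.}
Fix $\eta>0$ and define, with values in $[0,\infty]$,
\[
u=\frac{\|\phi_0\|_2^2}{\gamma+\eta},\qquad v=\frac{\|\phi_1\|_2^2}{\theta_\infty+\eta}.
\]
For $\tau>0$, let $\mathcal U$ be the set of cells of $\mathcal I_j$ contained in $\{x_0+ht:|t|\le\tau\}$. Let $\mathcal V$ be the set of those contained in $\{z+\sigma ht:t\in J,\ |t|\le\tau\}$. For a vector $d=(d_I)$, put
\[
|d|_{\mathcal U}^2=\frac n{2\log N}\sum_{I\in\mathcal U}\frac{d_I^2}{(\gamma+\eta)|I|},\qquad
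|d|_{\mathcal V}^2=\frac n{2\log N}\sum_{I\in\mathcal V}\frac{d_I^2}{(\theta_\infty+\eta)|I|}.
\]
We have $p_I-p_I'=\alpha\int_I\Delta$ and $Nr^2h=2\log N$, and the cells have length $o(h)$. So Step 4 and the convergence of Riemann sums give
\[
\lim_{\tau\to\infty}\lim_n|p-p'|^2_{\mathcal U}=u,\qquad\lim_{\tau\to\infty}\lim_n|p-p'|^2_{\mathcal V}=v .
\]

By equicontinuity, \eqref{eq:z}, and \eqref{eq:cells} at level $j$, the three numbers $\hat p_I,p_I,p_I'$ are at most $(\gamma+\eta)|I|$ for $I\in\mathcal U$, and at most $(\theta_\infty+\eta)|I|$ for $I\in\mathcal V$. Suppose that $\mathcal U$ and $\mathcal V$ are disjoint subsets of $\mathcal S_j(x)$. Writing $p-p'=(p-\hat p)+(\hat p-p')$, the triangle inequality yields
\begin{equation}\label{eq:triangle}
\big(|p-p'|^2_{\mathcal U}+|p-p'|^2_{\mathcal V}\big)^{1/2}\le\Big(\frac{\chi_j(x,\omega)}{\log N}\Big)^{1/2}+\Big(\frac{\chi_j(x,\omega')}{\log N}\Big)^{1/2}.
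\end{equation}
The same bound holds for either set alone as soon as it is contained in $\mathcal S_j(x)$. By \eqref{eq:level}, $\mathcal S_j(x)$ contains all the cells at distance $O(h)$ from $x_0$ or from $x$. We now combine \eqref{eq:triangle} with \eqref{eq:budget}.
\begin{itemize}
\item In all cases, taking $x=x_0$ and $\mathcal U$ alone gives $u\le\lambda$.
\item In (S1), the two sets are disjoint, and $x=\bar z$ gives $u+v\le\lambda$.
\item In (S2), taking $x=x_0$ and $\mathcal V$ alone gives $v\le\lambda\le\mu$. Hence $u+v\le\lambda+\mu$.
\item In (S3), the two sets are disjoint, and we take $x=z$. By \eqref{eq:anchor}, one term on the right of \eqref{eq:triangle} tends to $0$. The other is at most $\sqrt{\lambda+\mu}+o(1)$. Hence $u+v\le\lambda+\mu$.
\end{itemize}

\paragraph{Step 6: conclusion.}
Note that $(1+\kappa^{1/\mu})^\mu\le1+\kappa$. By \eqref{eq:identity}, Step 3, \eqref{eq:seminorm} and Lemma \ref{lem:bump}(a),
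\begin{align*}
\limsup\frac{|y-y'|}r&\le|\phi_0(0)|+|1-y_\infty|\,|\phi_1(0)|\\
&\le(1+\kappa)\Big\{c_{\beta_\infty}(\R)(\gamma+\eta)^su^s+c_{\beta_\infty}(J)|1-y_\infty|(\theta_\infty+\eta)^sv^s\Big\}.
\end{align*}
The constraints found in Step 5 are those of \eqref{eq:Psi}. Maximising over them and letting $\eta\to0$, we obtain
\[
\limsup|y-y'|/r\le(1+\kappa)\Psi_k(\beta_\infty,\theta_\infty,y_\infty).
\]
On the other hand, $\Psi_k$ is lower semicontinuous at this point by Lemma \ref{lem:bump}(c), and $(\beta',\theta',y')$ has the same limit as $(\beta,\theta,y)$ when $\kappa>0$. Hence
\[
\liminf\big(\rho(\omega)+\rho(\omega')\big)/r\ge(1+\kappa)\big(\Psi_k(\beta_\infty,\theta_\infty,y_\infty)+\epsilon\big).
\]
This contradicts \eqref{eq:contra}.

\subsection{Proof of Theorem \ref{th:lower}}

Let $\alpha=1-\theta_n$, $g_0=\theta_n+\alpha f_0$ and $\gamma=\theta+(1-\theta)y$, and let $h$ be given by \eqref{eq:rh}. Note that $x_0<1-\delta$, because $y>0$.

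\paragraph{The alternatives for (i).}
We use one of two configurations of points $z_1,\dots,z_D$.
\begin{itemize}
\item \emph{Boundary.} Take $J=\R_+$, $D=1$, $z_1=1$, and $u,v>0$ with $u+v<\lambda$.
\item \emph{Interior}, for $k=3$ only. Take $J=\R$, and $u,v>0$ with $u<\lambda$ and $u+v<\lambda+\mu$. Take $D\asymp1/h$ points such that the functions $\phi_1((z_i-\cdot)/h)$ below have disjoint supports in $(1-\delta,1)$.
\end{itemize}
Fix $\eta\in(0,1)$. Let $\phi_0$ on $\R$ and $\phi_1$ on $J$ be given by Lemma \ref{lem:bump}(b), with $\|\phi_0\|_2^2=\gamma u$ and $\|\phi_1\|_2^2=\theta v$. For $k=1$, use the boundary configuration with $v=0$ and $\phi_1=0$. Let $\sigma=1$ if $y\le1$ and $\sigma=-1$ otherwise. For $1\le i\le D$, set
\[
\psi_i(x)=r\Big\{\sigma\phi_0\Big(\frac{x-x_0}h\Big)-\phi_1\Big(\frac{z_i-x}h\Big)\Big\},\qquad g_i=g_0+\alpha\psi_i .
\]
Then $g_i=\theta_n'+(1-\theta_n')f_{n,i}$, where
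\[
\theta_n'=\theta_n-\alpha r\phi_1(0),\qquad f_{n,i}=\frac{f_0+\psi_i+r\phi_1(0)}{1+r\phi_1(0)} .
\]
We have $\int_0^1\psi_i=0$, $\phi_1(0)=\max\phi_1$ and $y>0$. So, for large $n$, $\theta_n'\in(0,1)$ and $f_{n,i}$ is a density that vanishes at $z_i$ and belongs to $\F_k$.

Let us check that $[f_0+\psi_i]_\beta\le L$, which implies $f_{n,i}\in\Sigma(\beta,L)$. Let $m=\lceil\beta\rceil-1$, so that $0<\beta-m<1$, and consider the H\"older quotient at two points $x,x'$. If $|x-x'|\le\sqrt h$, the contribution of $f_0$ is $o(1)$, because $f_0^{(m)}$ is Lipschitz. In that case at most one of the two bumps contributes, by at most $L\max([\phi_0]_\beta,[\phi_1]_\beta)<L$. If $|x-x'|>\sqrt h$, then $\psi_i$ contributes $O(h^{(\beta-m)/2})$, and $f_0$ contributes at most $[f_0]_\beta<L$.

Thus any choice of $i=i(n)$ gives a $k$-close sequence. The distance $d=|f_{n,i}(x_0)-y|$ does not depend on $i$, and
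\begin{equation}\label{eq:d}
d/r\to\phi_0(0)+|1-y|\phi_1(0).
\end{equation}

\paragraph{The likelihood ratio.}
Let $\Prob_i$ be the law of the sample under $g_i$, and let $\bar\Prob=D^{-1}\sum_{i=1}^D\Prob_i$. As the supports are disjoint, $g_i=g_0(1+e_0)(1+e_i)$, where
\[
e_0=\frac{\sigma\alpha r\,\phi_0((\cdot-x_0)/h)}{g_0},\qquad e_i=-\frac{\alpha r\,\phi_1((z_i-\cdot)/h)}{g_0}.
\]
These functions tend to $0$ uniformly and have mean zero under $g_0$. By \eqref{eq:rh},
\begin{equation}\label{eq:info}
n\int g_0e_0^2=(2u+o(1))\log N,\qquad n\int g_0e_i^2=(2v+o(1))\log N .
\end{equation}
With $Z_i=\prod_{l=1}^n(1+e_i(X_l))$, we have $Z:=d\bar\Prob/d\Prob_0=Z_0\,D^{-1}\sum_{i=1}^DZ_i$.

Fix $i\ge1$ and work under $\Prob_i$. The variable $\log Z_0$ has mean $n\int g_0(1+e_0)\log(1+e_0)=(u+o(1))\log N$ and variance $O(\log N)$. The same holds for $\log Z_i$, with $v$ in place of $u$. For $i'\notin\{0,i\}$, the variable $Z_{i'}$ has mean $1$. By the Chebyshev and Markov inequalities, for every $\nu>0$,
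\[
\Prob_i\big(Z\le N^{u+\nu}(N^v/D+1)\big)\to1,\qquad\text{uniformly in }i .
\]
In the interior configuration, $D=N^{\mu+o(1)}$. So, in both configurations, the constraints on $(u,v)$ provide $\lambda_0<\lambda$ such that $\bar\Prob(Z>N^{\lambda_0})\to0$.

\paragraph{End of the proof of (i).}
Let $\mathcal B=\{|T_n-y|>\eta r\}$. By \eqref{eq:adaptive} and Markov's inequality, $\Prob_0(\mathcal B)\le N^{-\lambda+o(1)}$. Therefore
\[
\bar\Prob(\mathcal B)\le N^{\lambda_0}\Prob_0(\mathcal B)+\bar\Prob(Z>N^{\lambda_0})\to0 .
\]
Choose $i$ with $\Prob_i(\mathcal B)\le\bar\Prob(\mathcal B)$. Outside $\mathcal B$, we have $|T_n-f_{n,i}(x_0)|\ge d-\eta r$. By \eqref{eq:d},
\[
\liminf r^{-1}\Risk(T_n;\theta_n',f_{n,i})\ge(1-\eta)\big\{c_\beta(\R)(\gamma u)^s+c_\beta(J)|1-y|(\theta v)^s\big\}-\eta .
\]
A suitable choice of the configuration and of $u,v,\eta$ brings the right-hand side arbitrarily close to $\Psi_k$. A diagonal argument gives (i).

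\paragraph{Proof of (ii).}
Use the interior points, now with $\phi_0=0$. Let $\phi_1$ be a smooth compactly supported function on $\R$ with zero integral and $\max\phi_1=\phi_1(0)>0$. Multiply it by a constant small enough that
\[
[f_0]_\beta+L[\phi_1]_\beta\le L,\qquad v:=\|\phi_1\|_2^2/\theta<\mu/2 .
\]
The alternatives are then $3$-close, whether or not $\beta$ is an integer. By disjointness and \eqref{eq:info},
\[
\E_0(Z-1)^2=D^{-1}\Big\{\Big(1+\int g_0e_1^2\Big)^n-1\Big\}\le N^{2v-\mu+o(1)}\to0 .
\]
Hence the event $\mathcal B=\{|T_n-y|>d/2\}$ satisfies $\Prob_0(\mathcal B)+\bar\Prob(\mathcal B^c)\to1$. Under one of $\Prob_0,\dots,\Prob_D$, the squared risk is thus at least $(1/8-o(1))d^2$. Since $d/r\to|1-y|\phi_1(0)>0$, this proves (ii).

\subsection{Proof of Corollary \ref{cor}}

(i) Taylor's formula gives $B(h)\le CLh^\beta$, and $G_{h_0}\le C$ by Lemma \ref{lem:approx}. Consecutive bandwidths have ratio at most $e$, and $N\le n$. So there is $h\in\Hn$ with $h\asymp(\log N/N)^\mu$, and then $t_h\le C\log N$. As $(1-\theta)n\ge N$, every term of \eqref{eq:oracle} is $O((\log N/N)^s)$.

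(ii) Take $\ell=1$, $\beta<1$, $h_0=n^{-1/5}$, and $K=\phi/\int\phi$ with $\phi(t)=(1-|t|^\beta)_+$. Fix $\theta\in(0,1)$, a smooth $f_0\in\F_1$, a point $x_0$ and a bound $M$ with $0<f_0(x_0)<M$, and $L>[f_0]_\beta$. Suppose that $T_n$ satisfies the improved inequality. The kernel is symmetric, so the choice $h=h_1$ shows that $\Risk(T_n;\theta,f_0)=O(n^{-2/5})$. This is \eqref{eq:adaptive}. Theorem \ref{th:lower} then gives a $1$-close sequence along which the risk is at least $(\Psi_1-o(1))r$.

We evaluate \eqref{eq:oracle} along this sequence. Let $\gamma=\theta+(1-\theta)f_0(x_0)$. Since $h_{j+1}/h_j\to1$, we can pick $h\in\Hn$ with
\[
L^2h^{2\beta+1}\|\phi\|_2^2\sim2\lambda\gamma\log N/N .
\]
Then $t_h\sim\lambda\log N$ and $G_h\to\gamma$. We have $B(h)\le Lh^\beta\int|t|^\beta K(t)\,dt=Lh^\beta(1-\|\phi\|_2^2/\int\phi)$, and the second term in braces is equivalent to $Lh^\beta\|\phi\|_2^2/\int\phi$. All other terms are $o(r)$. The minimum is therefore at most
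\[
(1+o(1))Lh^\beta=(1+o(1))\|\phi\|_2^{-2s}(\lambda\gamma)^sr\le(\Psi_1+o(1))r,
\]
by Lemma \ref{lem:bump}(a). As $\Psi_1>0$, a leading factor smaller than $1$ is impossible.

\subsection{Proofs of the technical lemmas}\label{sec:technical}

\subsubsection{Proof of Lemma \ref{lem:W}}

Theorem I.3 of Agrawal \cite{Agr} states the following. If $\hat p$ is the empirical distribution of $n$ independent draws from a distribution $p$ on $d$ points, then $\E\exp\{tn\,\mathrm{KL}(\hat p\,\|\,p)\}\le(1-t)^{-(d-1)}$ for $0\le t<1$.

Apply it to the cells of $\mathcal S_j(z)$ together with the complement of their union, so that $d-1\le4\sqrt j+2$. Taylor's formula gives $x\log(x/p)-x+p\ge(x-p)^2/(2(x\vee p))$. Hence $\chi_j(z,\omega)\le n\,\mathrm{KL}(\hat p\,\|\,p)$, and $\E E_j(z,\omega)\le(j+1)^{4\sqrt j+2}$. The set $\mathcal A_j(f)$ is not random and has at most $j+4$ points. Thus $\E W(\omega)\le\sum_{j\ge1}1/(j(j+1))=1$.

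If $z\in\mathcal A_j(f)$, then $W(\omega)\ge\pi_jE_j(z,\omega)$. For any $z$, the function $E_j(\cdot,\omega)$ is constant on the cell containing $z$, so $W(\omega)\ge\pi_jE_j(z,\omega)/((\ell+1)2^j)$. Taking logarithms gives \eqref{eq:chi}.

\subsubsection{Proof of Lemma \ref{lem:approx}}

Let $Q$ be the Taylor polynomial of $f$ at $0$, of degree $m=\lceil\beta\rceil-1\le\ell$. The derivatives of $f-Q$ of orders $0,\dots,m$ are bounded by $L^*$. Thus $\int_0^1|Q|\le1+L^*$, and the coefficients of $Q$ are bounded by equivalence of norms. This bounds $f$, and also its first derivative when $m\ge1$. When $m=0$, we have $|f(x)-f(x')|\le L^*|x-x'|^{\beta_*}$. Equicontinuity follows.

A polynomial of degree at most $\ell$ whose integral vanishes on $\ell+1$ disjoint intervals has $\ell+1$ zeros, so it is zero. Hence $\Pi_j$ is well defined, is linear, and reproduces such polynomials on each block. The first inequality holds on each block, by rescaling and equivalence of norms. Applying it on each block to the Taylor remainder of $\phi$ gives the second.

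\subsubsection{Proof of Lemma \ref{lem:bump}}

(a) Let $[\phi]_\beta\le1$ and $\|\phi\|_2\le1$. For $t\in J$, the Taylor polynomial of $\phi$ at $t$ has norm at most $2$ in $L^2([t,t+1])$. So $\phi$ and its derivatives up to order $m=\lceil\beta\rceil-1$ are bounded on $J$ by a constant that depends only on $\ell$. This bounds $c_\beta(J)$. For a general $\phi\ne0$, apply the definition of $c_\beta(J)$ to $\pm\phi(\tau\,\cdot)/(\Lambda\tau^\beta)$, with $\tau=(\|\phi\|_2/\Lambda)^{2\mu}$.

(b) The ratio $H_\beta(\phi)=\phi(0)/([\phi]_\beta^\mu\|\phi\|_2^{2s})$ is invariant under positive rescalings of $\phi$ and of its argument, and its supremum is $c_\beta(J)$. Start from a function for which $H_\beta$ is nearly maximal. We apply four operations, each of which decreases $H_\beta$ by an arbitrarily small amount at most.

First, multiply $\phi$ by $\zeta(\cdot/\tau)$, where $\zeta$ is smooth and compactly supported, $0\le\zeta\le1=\zeta(0)$, and $\tau$ is large. The derivatives of $\phi$ up to order $m$ are bounded. So Leibniz's rule shows that the seminorm increases by at most $O(\tau^{-(\beta-m)})$.

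Second, replace $\phi$ by $\int_0^1\phi(\cdot+t/\tau)\zeta_1(t)\,dt$, where $\zeta_1$ is a smooth density supported in $(0,1)$ and $\tau$ is large. The result is smooth, and neither $[\phi]_\beta$ nor $\|\phi\|_2$ increases.

Third, translate a maximiser of $\phi$ to the origin, and restrict the result to $J$.

Fourth, subtract $(\int_J\phi)\,\tau^{-1}\zeta_1(\cdot/\tau-1)$, which makes the integral zero. For large $\tau$, this correction is supported away from the support of $\phi$. Its supremum norm, $L^2$ norm and seminorm all tend to $0$, so the maximum stays at the origin.

Finally, rescale so that $[\phi]_\beta=1-\eta/2$ and $\|\phi\|_2^2=E$. If the total relative loss in $H_\beta$ is below $\eta/2$, this gives the required function.

(c) By (b), for $\beta\in(m,m+1)$, the constant $c_\beta(J)$ is the supremum of $H_\beta(\phi)$ over nonzero, smooth, compactly supported $\phi$. For such a function, $\beta\mapsto\log[\phi]_\beta$ is a finite supremum of affine functions on $(m,m+1)$, so it is convex and hence continuous. Thus $c_\beta(J)$ is a supremum of continuous functions of $\beta$, and is lower semicontinuous.

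\end{document}
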